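# A trichotomy of minimax rates for local variance and other smooth functions of conditional moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $W$ be a bounded random vector, let $X$ have an arbitrary unknown distribution on $[0,1]^d$, and put $p(x)=E\{W|X=x\}$. We estimate $\theta=\phi(p)$, where $\phi$ is a known smooth function with nonvanishing gradient. We assume that $p$ is Hölder continuous of order $\alpha\le1$, and that $\theta$ is Hölder continuous of order $\beta\in[\alpha,1]$ or constant. The local variance is the basic example.

Near every point of an open dense set of moment vectors, the minimax $L_1$ exponent is one of three explicit numbers, selected by the second and third order geometry of the level sets of $\phi$. The third case includes the local third central moment and the local correlation. In that case the minimax risk is
$$n^{-10\alpha\beta/(4\alpha\beta+2\alpha d+3\beta d)+o(1)}\qquad\text{for }\alpha<\frac{\beta d}{12\beta+6d},$$
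which is polynomially larger than for the local variance. For functionals of a bounded lifetime, the same rates hold under independent right censoring whose unknown survival function is continuous and bounded away from zero.

Keywords: local variance, local correlation, minimax rate, nearest neighbors, partitioning estimation, censoring.

AMS Subject classification: 62G08, 62G20, 62C20, 62N01.

## 1 Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be i.i.d. Here $X\in[0,1]^d$ is a covariate with distribution $\mu$, and $Y$ is a bounded response such as a lifetime. The local variance
$$\sigma^2(x)=E\{Y^2|X=x\}-m(x)^2,\qquad m(x)=E\{Y|X=x\},$$
may be much smoother than the two moments that define it. For $m$ and $\sigma^2$ Hölder continuous of orders $\alpha,\beta\le1$, Ferrario [5] gives the $L_1$ rate
$$\Big(\frac{\log n}{n}\Big)^{1/6}+\max\big\{n^{-2\alpha/d},\,n^{-\beta/(2\beta+d)}\big\}\tag{1}$$
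under independent right censoring. As in [6] and [13], the estimate multiplies differences between a response and the responses of its nearest neighbors. This needs no density for $X$, and it works because $\sigma^2$ is a quadratic polynomial in the conditional moments.

We ask what neighboring observations can achieve for an arbitrary smooth function of conditional moments. Thus $(Y,Y^2)$ is replaced by a bounded vector $W$, and $\sigma^2$ by
$$\theta(x)=\phi(p(x)),\qquad p(x)=E\{W|X=x\}.$$

Earlier work treats particular functionals. For the variance function under fixed design see [21]. Under random design in dimension one, [19] obtained the minimax rate by using close pairs. For constant variance and $\alpha\le1$, close pairs give $n^{-1/2}\vee n^{-4\alpha/(4\alpha+d)}$ without smoothness of the design [17]. This is optimal; see [1, 19], and see [1, 4] for $\alpha>1$. Rates of the same form occur for conditional treatment effects [9, 14], where the role of the design is studied in [8]. For integrals of a power of a density, cubic terms complicate the estimate but leave the rate of the quadratic case unchanged [10, 20].

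In our problem cubic terms can change the rate, and terms of higher order cost nothing further. Put
$$A=2+\frac d\beta,\qquad B=\frac d{2\alpha},$$
$$\rho_1=\frac1A,\qquad \rho_2=\min\Big\{\rho_1,\frac2{A+B}\Big\},\qquad \rho_3=\min\Big\{\rho_2,\frac5{A+3B}\Big\}.\tag{2}$$
We assume $\alpha\le\beta\le1$, or $\alpha\le1$ and constant $\theta$ (written $\beta=\infty$), and we allow every $\mu$. Locally, outside a nowhere dense set of moment vectors, the minimax exponent is

- $\rho_1$ if the level sets of $\phi$ are flat,
- $\rho_2$ if they are curved and have third order contact with quadrics,
- $\rho_3$ otherwise.

For example, if $\alpha\le1$ and $\alpha<d/12$, a constant conditional variance has exponent $4\alpha/(4\alpha+d)$. A constant conditional correlation has the smaller exponent $10\alpha/(4\alpha+3d)$. To our knowledge, the exponent $\rho_3$ and the classification are new.

Several tools come from elsewhere. Expansion around a pilot estimate, with unbiased estimation of the Taylor terms, is standard [3, 17]. Lower bounds from mixtures with matching moments follow [12, 18], and [1] develops moment matching for a rough design. Our priors are hierarchically exchangeable in the sense of [2].

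Section 2 contains the assumptions and the main theorem. The estimates are constructed in Section 3, and the lower bounds are proved in Section 4. Section 5 treats censored data and replaces (1) by the optimal rate.

## 2 Definitions and Assumptions

Let $W$ take values in a bounded set $\mathcal W\subset R^q$. Let $K$ be a compact convex subset of the convex hull of $\mathcal W$, with nonempty interior. We fix $L>0$ and impose the following conditions.

**(A1)** $\phi$ is infinitely differentiable and $\nabla\phi\neq0$ in a neighborhood of $K$.

**(A2)** $p$ maps $[0,1]^d$ into $K$, and $|p(x)-p(x')|\le L|x-x'|^\alpha$, where $0<\alpha\le1$.

**(A3)** Either $\alpha\le\beta\le1$ and $|\theta(x)-\theta(x')|\le L|x-x'|^\beta$, or $\beta=\infty$ and $\theta$ is constant.

The restriction $\beta\ge\alpha$ is natural, because $\theta$ inherits the smoothness of $p$. Define
$$\mathcal R_n=\inf_{\hat\theta_n}\ \sup\ E\int|\hat\theta_n(x)-\theta(x)|\,\mu(dx).$$
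The estimate uses $n$ independent copies of $(X,W)$, and the supremum is over all distributions satisfying (A2) and (A3). Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend neither on $n$ nor on the distribution. We take $n$ large throughout.

Write the Taylor expansion at $r$ as
$$\phi(r+y)=\phi(r)+\phi_1(y)+\phi_2(y)+\phi_3(y)+O(|y|^4),$$
where $\phi_j=\phi_{j,r}$ is homogeneous of degree $j$. Square brackets denote the associated symmetric multilinear forms. Let $Q_r$ and $R_r$ be the restrictions of $\phi_2$ and $\phi_3$ to the tangent space $\{\phi_1=0\}$ of the level set. We say that $r$ has

- **type 1** if $Q_r=0$;
- **type 2** if $Q_r\ne0$ and $R_r=\ell Q_r$ for a linear form $\ell$;
- **type 3** if $Q_r$ has rank at least two and does not divide $R_r$.

The class of $R_r$ modulo multiples of $Q_r$ is, up to normalization, the Fubini–Pick cubic form. Its vanishing characterizes quadrics among nondegenerate hypersurfaces of dimension at least two [16]. We need only the following elementary facts.

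Suppose $\partial_q\phi(r)\ne0$. Write the level sets near $r$ as graphs,
$$\Gamma(t,z)=(z,g(t,z)),\qquad \phi(\Gamma(t,z))=t,\qquad z\in R^{q-1}.\tag{3}$$
Primes on $g$ and $\Gamma$ denote derivatives in $z$.

**Lemma 2.1** *Assume (A1).*

*(i) The type is unchanged if $Q_r,R_r$ are replaced by the forms $g'',g'''$.*

*(ii) At a point of type 3 there is a two-dimensional subspace on which $g''$ is nondegenerate and does not divide $g'''$.*

*(iii) The points having a neighborhood of constant type 1, 2 or 3 form an open dense set.*

**Proof** Differentiating (3) in a direction $\xi$ gives
$$\partial_q\phi\;g''(\xi)=-2\phi_2(\Gamma'\xi),\qquad \partial_q\phi\;g'''(\xi)=-6\phi_3(\Gamma'\xi)-6\,g''(\xi)\,\phi_2[\Gamma'\xi,\mathbf e_q],$$
where $\mathbf e_q$ is the last unit vector. This proves (i).

A quadratic form of rank at least two is square-free. At a point of type 3, the Nullstellensatz therefore gives a complex vector $\xi^*$ with $g''(\xi^*)=0\neq g'''(\xi^*)$. Restrict $g'',g'''$ to the span of a pair of vectors, obtaining forms $Q,R$ in two variables $\xi_1,\xi_2$. Consider the conditions that $Q$ is nondegenerate, and that $R,\xi_1Q,\xi_2Q$ are linearly independent. Each fails only on a proper algebraic set of pairs. For the second, a pair that works is $\xi^*$ together with any vector at which $g''\neq0$. Hence some real pair satisfies both, which proves (ii).

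The rank of $Q_r$ is locally constant on an open dense set. Rank zero gives type 1. Where the rank is constantly one, $g''=\pm l_z^2$ with a linear form $l_z$ depending smoothly on $z$. Then $g'''[\cdot,\cdot,\cdot]$ vanishes whenever two arguments lie in the kernel of $l_z$. So $l_z^2$ divides $g'''$, and the type is 2. Where the rank is at least two, the points of type 3 form an open set, and all other points have type 2. This proves (iii). ■

**Theorem 2.2** *Let (A1)–(A3) hold, and define $\rho_j$ by (2).*

*(a) For every $\phi$, $\;n^{-\rho_1}\lesssim\mathcal R_n\lesssim n^{-\rho_3}$.*

*(b) If all points in a neighborhood of $K$ have type 1, then $\mathcal R_n\asymp n^{-\rho_1}$.*

*(c) If all points in a neighborhood of $K$ have type 2, then $\mathcal R_n\asymp n^{-\rho_2}$.*

*(d) If some interior point of $K$ has type 3, then for every $\eta>0$ there is $c_\eta>0$ such that $\mathcal R_n\ge c_\eta n^{-\rho_3-\eta}$. Hence $\mathcal R_n=n^{-\rho_3+o(1)}$.*

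The theorem follows from Theorems 3.2 and 4.4. By Lemma 2.1, one of (b)–(d) applies whenever $K$ is a sufficiently small ball around a point of an open dense set. Note that $\rho_2<\rho_1$ exactly when $B>A$, and $\rho_3<\rho_2$ exactly when $B>3A$.

We now give examples. Conditional means and their ratios have type 1. By Lemma 2.1(i), the type depends only on the level set, so a nonsingular curved quadric gives type 2. This covers the local variance, covariance, regression slope and odds ratio. For $q\ge3$, type 3 is the generic condition on the Taylor coefficients. Here are two instances.

*Third central moment.* Take $W=(Y,Y^2,Y^3)$. The level sets are $p_3=t+3p_1p_2-2p_1^3$. A translation of $Y$ changes $W$ affinely, so we may expand at $p_1=0$. The quadratic and cubic terms are $3y_1y_2$ and $-2y_1^3$. Every point has type 3.

*Correlation.* Take $W=(Y,\tilde Y,Y^2,\tilde Y^2,Y\tilde Y)$, with both conditional variances bounded away from zero on $K$. Standardize the two responses at a given point, where the correlation is $t$. Restrict the first four moments to $(u,0,1+s,1-s)$. On the level set, the fifth moment equals
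$$t\sqrt{(1+s-u^2)(1-s)}=t-\tfrac t2(u^2+s^2)+\tfrac t2su^2+\cdots.$$
Every point with $t\neq0$ has type 3.

The theorem has three limitations beyond its assumptions. The estimates use $\alpha$ and $\beta$. We do not determine the subpolynomial factor in (d). The designs in the lower bounds have densities at most 6 but vanish on part of the cube, so we do not claim these bounds for densities bounded away from zero.

## 3 Partitioning Estimation via Close Neighbors

We treat two cases together. In the *general case* put $\chi=1$ and $\ell_r=0$. In the *type 2 case*, that of Theorem 2.2(c), put $\chi=0$. Then define $\ell_r$ by $R_r=\ell_rQ_r$ on the tangent space and by zero on the normal line. Multiplication by $Q_r$ is injective, so $\ell_r$ is smooth in $r$. After a cutoff outside a neighborhood of $K$, both $\phi$ and $\ell$ are defined for all $r\in R^q$ and have bounded derivatives.

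From now on $p_1,p_2,p_3$ denote vectors in $R^q$. With $y_i=p_i-r$ and $\bar y=(y_1+y_2)/2$, define
$$\begin{aligned}
\Psi^*(p_1,p_2,p_3;r)&=1-\ell_r(\bar y),\\
\Psi(p_1,p_2,p_3;r)&=\phi(r)\Psi^*+\phi_1(\bar y)+(\phi_2-\ell_r\phi_1)[y_1,y_2]+\chi\,\phi_3[y_1,y_2,y_3].
\end{aligned}$$
Both functions are affine in each $p_i$ separately.

**Lemma 3.1** *Let $r,p_1,p_2,p_3\in K$ satisfy $|p_i-r|\le a$, $|p_1-p_2|\le a_1$ and $|p_1-p_3|\le a_2$, with $a_1\le a_2$. Suppose that $|\phi(p_i)-t|\le\omega$ for $i=1,2$, and that $|\phi(r)-t|\lesssim\omega+a^2$. Then*
$$|\Psi-t\Psi^*|\lesssim\omega+a_1^2+\chi a^2a_2+a^4.$$

**Proof** For $i=1,2$, Taylor's formula gives
$$(\phi(p_i)-\phi(r))(1-\ell_r(y_i))=\phi_1(y_i)+(\phi_2-\ell_r\phi_1)(y_i)+(\phi_3-\ell_r\phi_2)(y_i)+O(a^4).$$
In the general case the cubic term is $\phi_3[y_1,y_2,y_3]+O(a^2a_2)$. In the type 2 case it vanishes on $\{\phi_1=0\}$, and so it is $O(a^2|\phi_1(y_i)|)=O(\omega+a^4)$. Now average over $i$, using
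$$\tfrac12\big(Q(y_1)+Q(y_2)\big)=Q[y_1,y_2]+\tfrac12Q(y_1-y_2)$$
for quadratic forms $Q$. Replacing $\phi(p_i)$ by $t$ completes the proof. ■

Let $\varepsilon=n^{-\rho}$, with $\rho=\rho_3$ in the general case and $\rho=\rho_2$ in the type 2 case. If $B<A$, we decrease $\alpha$ until $B=A$. This changes the Hölder constant but none of the exponents. Thus we may assume
$$B\ge A\ge2,\qquad n^{-2}\le\varepsilon^B\le n^{-1}.\tag{4}$$

**The partition.** Let $\mathsf h:[0,1]\to[0,1]^d$ be onto and Hölder continuous of order $1/d$ [15]. Put $U_i=\min\mathsf h^{-1}(X_i)$. As functions of $U$, $p$ and $\theta$ are Hölder continuous of orders $1/(2B)$ and $\beta/d$. Attach independent uniform variables $Z_i$, and order the pairs $(U_i,Z_i)$ lexicographically.

Put $D=\lceil2B\rceil$ and $\Lambda=\lceil\varepsilon^{-d/\beta}\rceil$. Let $k_n$ be the largest integer with $(D+5)\Lambda k_n^2\le n$, and use only the first $(D+5)\Lambda k_n^2-1$ observations. Every $(D+5)$-th order statistic serves as a separator. We obtain $\Lambda k_n^2$ intervals, each with $D+4$ observations inside. A *row* consists of $k_n$ consecutive intervals, and a *cell* of $k_n$ consecutive rows. We write $|\cdot|$ for length in the coordinate $U$.

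Number the observations inside an interval $I$ at random by $0,\ldots,D+3$. Given the separators, different intervals are independent, and the observations in $I$ are i.i.d. from the conditional distribution given $(U,Z)\in I$. Let $r_I\in K$ be their common mean of $W$.

**The estimate.** Let $M_1,M_2$ be the smallest members of $\{1,2,4,\ldots\}$ such that
$$M_1\ge\frac1{n\varepsilon^B},\qquad M_2\ge\frac{\chi}{n^3\varepsilon^{2B}}.$$
By (4), $M_2\le M_1$. We have $n^2\varepsilon^{A+B}\ge1$, and in the general case also $n^5\varepsilon^{A+3B}\ge1$. Hence
$$k_n^2\asymp n\varepsilon^{d/\beta}\gtrsim\varepsilon^{-2}M_1M_2.\tag{5}$$

An interval $I$ in a cell $H$ is *short* if $|I|\le4|H|/k_n^2$ and its row has length at most $4|H|/k_n$. At least half of the intervals of each cell are short. A short interval is *selected* if its observation 1 has two close neighbors:
$$|U_1-U_2|\le|I|/M_1,\qquad |U_1-U_3|\le|I|/M_2.\tag{6}$$
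Let the pilot $\hat r$ be the average of the $k_n$ vectors $W_0$ in the row of $I$. Put
$$V_I=\sum_{j=0}^D\frac1{j!}\,\partial_r^j\Psi(W_1,W_2,W_3;\hat r)\,[W_4-\hat r,\ldots,W_{3+j}-\hat r],$$
and define $V_I^*$ from $\Psi^*$ in the same way. These variables are bounded. Let $\bar V,\bar V^*$ be their averages over the selected intervals of $H$, with empty averages equal to zero. On $H$ the estimate is
$$\hat\theta_H=\bar V/\max\{\bar V^*,1/2\},\quad\text{truncated to the interval }\phi(K).\tag{7}$$
This defines a function of $(U,Z)$. Integrating over $Z$ gives a function $\hat\theta_n(x)$ and does not increase the $L_1$ error.

**Theorem 3.2** *Under (A1)–(A3), the risk of (7) is $O(n^{-\rho_3})$ in the general case and $O(n^{-\rho_2})$ in the type 2 case. Under the condition of Theorem 2.2(b), $\mathcal R_n=O(n^{-\rho_1})$.*

**Proof** Condition on the separators and fix a cell $H$. Put $\tau=1+\Lambda|H|$, and let $t$ be a value of $\theta$ on $H$. By (A3), the oscillation of $\theta$ on $H$ is $\omega\lesssim\tau\varepsilon$. We claim that
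$$E|\hat\theta_H-t|\lesssim\tau\varepsilon.\tag{8}$$
Because of the truncation we may assume $\tau\varepsilon\le1$.

First we count the selected intervals. Divide $I$ into $M_2$ equal pieces $I'$, and each of these into $M_1/M_2$ equal pieces $I''$. Let $\nu$ be the conditional distribution in $I$. By Jensen's inequality, the probability of (6) is at least
$$\sum_{I'}\nu(I')\sum_{I''\subset I'}\nu(I'')^2\ \ge\ \frac{M_2}{M_1}\sum_{I'}\nu(I')^3\ \ge\ \frac1{M_1M_2}.$$
By (5) and Chebyshev's inequality, the number $N_H$ of selected intervals satisfies
$$P\{N_H<c\,\varepsilon^{-2}\}\lesssim\varepsilon^2\tag{9}$$
for some $c>0$.

Next condition also on the pilots and on $U_1,U_2,U_3$ in every interval. The pairs $(V_I,V_I^*)$ are then independent. Put $p_i=p(X_i)$. The conditional mean of $V_I$ is the Taylor polynomial of $\Psi(p_1,p_2,p_3;\cdot)$ around $\hat r$, evaluated at $r_I$. It therefore equals
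$$\Psi(p_1,p_2,p_3;r_I)+O(|\hat r-r_I|^{D+1}),$$
and the same holds for $V_I^*$ and $\Psi^*$. Given the separators, the pilots are independent of the selection. For short $I$, boundedness of $W$ and (5) give
$$E|\hat r-r_I|^{D+1}\lesssim k_n^{-(D+1)/(2B)}+k_n^{-1}\lesssim\varepsilon.\tag{10}$$

A selected interval has length $O(\tau/n)$. We apply Lemma 3.1 with
$$a\asymp(\tau/n)^{1/(2B)},\qquad a_1=aM_1^{-1/(2B)},\qquad a_2=aM_2^{-1/(2B)}.$$
Its condition on $\phi(r_I)$ follows by averaging the first order expansion of $\phi$ at $r_I$ over $I$. By (4),
$$a_1^2+\chi a^2a_2+a^4\lesssim\big(\tau^{1/B}+\tau^{3/(2B)}+\tau^{2/B}\big)\varepsilon\lesssim\tau\varepsilon.$$
The conditional variances of $\bar V$ and $\bar V^*$ are $O(1/N_H)$. With (9) and (10), this gives $E|\bar V-t\bar V^*|\lesssim\tau\varepsilon$. Moreover, $\tau\le1/\varepsilon\le\sqrt n$, so $\Psi^*=1+O(a)=1+o(1)$. The same bounds then give $P\{\bar V^*<1/2\}\lesssim\varepsilon$. This proves (8).

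Let $\mu_H$ be the probability of $H$ under the distribution of $(U,Z)$. It is a sum of $(D+5)k_n^2$ uniform spacings and has mean $1/\Lambda$. Since $k_n$ grows like a power of $n$, Chernoff's bound gives $E\max_H\mu_H\lesssim1/\Lambda$. As $\sum_H|H|\le1$, the risk is at most a constant times
$$\varepsilon\,E\sum_H\mu_H(1+\Lambda|H|)\le\varepsilon\big(1+\Lambda E\max_H\mu_H\big)\lesssim\varepsilon.\tag{11}$$

Finally, suppose that all points near $K$ have type 1. The level sets have zero second fundamental form, so they are locally hyperplanes. On a segment in $K$, the set where the derivative of $\phi$ vanishes is thus both open and closed. Hence $\phi$ is monotone on every segment, and the sets $K\cap\{t_1\le\phi\le t_2\}$ are convex.

Use the cells above with $\varepsilon=n^{-\rho_1}$, and apply $\phi$ to the average of the $W_i$ inside each cell. Given the endpoints of the cell, this average has standard deviation $O(\varepsilon)$. By convexity, $\phi$ maps its mean into the range of $\theta$ on the cell. So (8) and (11) hold again. ■

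## 4 Lower Bounds under Unknown Design

Fix an interior point $r$ of $K$. We may assume that $r=0$, $\phi(r)=0$, and that (3) holds near $r$. The point $r$ is interior to the convex hull of finitely many points $w_o\in\mathcal W$. Hence there are affine functions $\pi_o$ with
$$\sum_o\pi_o(p)=1,\qquad\sum_o\pi_o(p)w_o=p,\qquad \pi_o(p)\ge\pi_*>0\ \text{ near }r.$$
We use the conditional distributions $P\{W=w_o|X=x\}=\pi_o(p(x))$.

There are two cases beyond the classical bound.

**Case II:** $Q_r\ne0$ and $B>A$. Put $\varepsilon=n^{-2/(A+B)}$ and $J=0$, and take $h_0^d\asymp\varepsilon^B$.

**Case III:** $r$ has type 3 and $B>3A$. Fix $0<\eta<1/6$. Put $\varepsilon=n^{-(5+6\eta)/(A+3B)}$ and $J=\lceil1/\eta\rceil$, and take $h_0^d\asymp n^{-1-\eta}$. Here $n^{-2}\le\varepsilon^B\le n^{-3/2}$. Choose an integer $b$ such that $h_j=h_0b^{-j}$ satisfies $h_J^d\asymp\varepsilon^B$. Then $b^d\lesssim n^\eta$.

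In both cases $\lambda=nh_0^d$ is of the order of a negative power of $n$. Fix an integer $N\ge2$ with $\lambda^N\lesssim n^{-4}$, and in this section put $D=\lceil4B\rceil$. Constants may depend on $\eta$.

To *split* a cube means to divide it into equal subcubes and shrink each about its center by the factor $2^{-1/(d(J+2))}$. Split $[0,1]^d$ into $\asymp\varepsilon^{-d/\beta}$ *blocks*. Split the blocks into a total of $\asymp h_0^{-d}$ cubes of level 0. For $j<J$, split each cube of level $j$ into $b^d$ cubes of level $j+1$.

Each cube of level 0 is the root of a tree whose *leaves* are the cubes of level $J$. Distinct cubes of level $j$ have distance $\gtrsim h_j$. The leaves have total volume $1/2$. Let $\mu_0$ be the uniform distribution on their union.

Each node $u$ carries a parameter $(\zeta_u,\gamma_u)\in[-1,1]^{q-1}\times[-1,1]$. Put $a_j=c_0h_j^\alpha$, so that $a_J^2\asymp\varepsilon$. Define
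$$z_u=\sum_{u'\supseteq u}a_{\mathrm{level}(u')}\,\zeta_{u'},\qquad f_u=2+\gamma_u.$$
Each block carries a value $t\in\{0,t_1\}$, where $t_1=c_1\varepsilon$. On a leaf $v$ of that block we set
$$p=\Gamma(t,z_v),\qquad\theta=t,\qquad d\mu\propto f_v\,d\mu_0.\tag{12}$$
By the separation of the cubes, $z$ and $\theta$ are Hölder continuous of orders $\alpha$ and $\beta$ on the support, with constants $O(c_0)$ and $O(c_1)$. For $\beta=\infty$ we take a single block. Extend $z$ and $\theta$ coordinatewise to $[0,1]^d$, preserving their Hölder constants and bounds, and put $p=\Gamma(\theta,z)$. For small $c_0,c_1$, conditions (A2) and (A3) hold. Also $\mu_0/3\le\mu\le3\mu_0$. We now fix $c_0$. The constants below do not depend on $c_1\le1$.

The first lemma allows us to prescribe finitely many moments of the parameters in one tree, uniformly in its branching number. Invariance refers to automorphisms of the rooted tree.

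**Lemma 4.1** *There are a constant $c_*>0$, depending only on $J,q,N+D$, and an invariant distribution $\Pi_0$ of the parameters of one tree, with the following property. Let $\Delta$ be an invariant linear functional on the polynomials of degree at most $N+D$ in these parameters. Suppose $\Delta(1)=0$ and $|\Delta|\le c_*$ on every monomial. Then there is a distribution $\Pi_1$ with $E_{\Pi_1}=E_{\Pi_0}+\Delta$ on these polynomials.*

**Proof** Consider the tree of depth $J$ in which each inner node has countably many children. Write $x_u=(\zeta_u,\gamma_u)$. The nonconstant monomials of degree at most $N+D$ fall into a finite set $\mathcal O$ of orbits. The invariant distributions give a convex set of moment vectors in $R^{\mathcal O}$, which contains zero. We show that this set spans $R^{\mathcal O}$.

Take a template tree of depth $J$ with $N+D$ children at each inner node. Give its nodes labels $y_u\in[-1,1]^q$. Give its nonroot nodes probabilities $s_u>0$ whose sum over each set of siblings is less than one.

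Map the infinite tree at random into the template, starting from root to root. If a node goes to $u$, its children go independently to the children $u'$ of $u$ with probabilities $s_{u'}$. With the remaining probability a child is discarded, together with its descendants. Each node receives the label of its image, or zero if it is discarded. The resulting distribution is invariant.

Consider a monomial $\prod x_u^{\kappa_u}$, and let $S$ be the smallest rooted subtree containing its nodes. Its expectation is
$$\sum_{\iota}\ \prod_{u\in S\setminus\{\mathrm{root}\}}s_{\iota(u)}\prod_{u\in S}y_{\iota(u)}^{\kappa_u},$$
where $\iota$ runs over the maps from $S$ into the template that preserve the root and the parent relation. The terms that are square-free in $s$ come exactly from injective maps. Such maps exist, and their monomials in $y$ determine the original orbit. The polynomials in $(s,y)$ belonging to different orbits are therefore linearly independent. This proves the spanning property.

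The convex set thus contains a cube of some radius $c_*$. Let $\Pi_0$ correspond to its center, and restrict all distributions to our finite tree. Two monomials of that tree are equivalent in the infinite tree exactly when they are equivalent in the finite one. Hence $\Delta$ defines a displacement within the cube, taken to be zero on orbits that do not occur. ■

Consider a tuple $\mathbf v=(v_1,\ldots,v_k)$ of leaves of one tree, with $k\le N$. Suppose that exactly one leaf $v_*$ occurs twice and all other leaves occur once. We call the latter *simple*. For $i=1,2,3$, let $j_i$ be the smallest level at which the cube containing $v_*$ contains at most $i-1$ simple leaves of the tuple. Then $j_1\ge j_2\ge j_3$.

We call a tuple *regular* if its leaves are distinct. In Case III we also call it regular if it has one double leaf as above and
$$a_{j_1}a_{j_2}a_{j_3}\ge\varepsilon.\tag{13}$$
Every subtuple of a regular tuple is regular.

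Let $P:(R^q)^k\to R$ be affine in each argument, and let $|P|$ be its largest absolute coefficient. Put
$$P_t(\zeta)=P\big(\Gamma(t,z_{v_1}),\ldots,\Gamma(t,z_{v_k})\big),\qquad\|P\|_t=\sup_\zeta|P_t(\zeta)|+n^{-2}|P|.$$
The next lemma is the central step. On a regular tuple, it expresses a derivative in the target through derivatives in the nuisance parameters.

**Lemma 4.2** *If $\mathbf v$ is regular and $0\le t\le\varepsilon$, then*
$$\sup_\zeta|\partial_tP_t(\zeta)|\lesssim\|P\|_t/\varepsilon.$$

**Proof** The function $P_t$ depends on a bounded number of coordinates of $\zeta$. Its derivatives of order $D+1$ are $O(a_0^{D+1}|P|)=O(n^{-2}|P|)$. So it differs from its Taylor polynomial of degree $D$ by $O(n^{-2}|P|)$, together with its first three derivatives. By equivalence of norms on polynomials,
$$\text{all $\zeta$-derivatives of $P_t$ of order at most 3 are }O(\|P\|_t).\tag{14}$$

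Fix $(t,\zeta)$. In $P$, identify the arguments belonging to the same leaf. The resulting polynomial $\tilde P$ is affine in the argument of each simple leaf and at most quadratic in that of the double leaf. Let $\lambda_v$ be its derivative in the last coordinate of the argument of $v$. Then
$$\partial_tP_t=\sum_v\lambda_v\,\partial_tg(t,z_v),$$
where the sum is over the distinct leaves. It suffices to show $|\lambda_v|\lesssim\|P\|_t/\varepsilon$ for each of them.

Regard $P_t$ as a function $F$ of the variables $z_v$. For a node $u$ of level $j$,
$$\nabla_{\zeta_u}=a_j\sum_{v\subseteq u}\nabla_{z_v},\tag{15}$$
where the sum is over leaves of the tuple. For a simple leaf, $\nabla_{z_v}^2F=\lambda_vg''(t,z_v)$. Since $g''\neq0$ at $r$, (14) and (15) give
$$|\lambda_v|\lesssim a_J^{-2}\|P\|_t\asymp\|P\|_t/\varepsilon.\tag{16}$$

It remains to treat the double leaf in Case III. By Lemma 2.1(ii) and Gram–Schmidt orthogonalization, there are linear maps $M(t,z):R^2\to R^{q-1}$, smooth near $(0,0)$, with two properties. The form $g''(t,z)\circ M(t,z)$ is a fixed nondegenerate form $Q$. The cubic form $g'''\circ M$ at $(0,0)$ is not a multiple of $Q$. Hence there is a symmetric tensor $\mathsf T$ such that
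$$\sum_{i,j}\mathsf T_{ijl}Q_{ij}=0\quad(l=1,2),\qquad\langle\mathsf T,g'''\circ M\rangle\ge1\quad\text{near }(0,0).\tag{17}$$

Freeze the matrices $M_u=M(t,z_u)$ at our fixed $(t,\zeta)$. Define pairs of constant coefficient operators
$$e_v=M_v^\top\nabla_{z_v},\qquad S_u=\sum_{v\subseteq u}e_v.$$
If $u'$ has level $i$ and parent $u''$, then $|M_{u'}-M_{u''}|\lesssim a_i$. Telescope $M_v-M_u$ along the tree and use (15). For $u$ of level $j$, this writes $S_u$ as a combination of boundedly many $\zeta$-derivatives with coefficients $O(1/a_j)$.

For three such pairs of operators, write $efg$ for $\sum\mathsf T_{ijl}e_if_jg_l$. This product is symmetric and trilinear. Since $\tilde P$ is at most quadratic in the argument of $v_*$, the third derivative of $F$ in $z_{v_*}$ is $\lambda_{v_*}g'''$ plus a multiple of the form $g''$. By (17),
$$|\lambda_{v_*}|\le|e_{v_*}^3F|.\tag{18}$$

Let $S_1,S_2,S_3$ be the operators of the cubes of levels $j_1,j_2,j_3$ containing $v_*$. Then $S_1=e_{v_*}$. With $x=S_2-S_1$ and $y=S_3-S_2$,
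$$e_{v_*}^3=\big[S_3^3-3S_3^2(x+y)+3S_3(2xy+y^2)\big]+\big[3S_3x^2-(x+y)^3\big].\tag{19}$$
The coefficients of $x$, $y$ and $S_3$ are $O(1/a_{j_1})$, $O(1/a_{j_2})$ and $O(1/a_{j_3})$, and $a_{j_1}\le a_{j_2}\le a_{j_3}$. By (13) and (14), the first bracket applied to $F$ is $O(\|P\|_t/\varepsilon)$.

The operator $x$ involves at most one simple leaf, and $x+y$ at most two. So every term of the second bracket has the form $e_v^2e_{v'}$ with $v$ simple. If $v'\ne v$, then
$$e_v^2e_{v'}F=\sum_{i,j,l}\mathsf T_{ijl}Q_{ij}\,(e_{v'})_l\lambda_v=0$$
by (17). If $v'=v$, then $e_v^3F=\lambda_v\langle\mathsf T,g'''\circ M\rangle$, which is bounded by (16). Together with (18), this proves the lemma. ■

The random design weights now let us adjust the moments of different tuples separately. Write $f^{\mathbf v}=\prod_if_{v_i}$.

**Lemma 4.3** *If $c_1$ is small enough, there are distributions $\Pi_0,\Pi_1$ of the parameters of one tree such that, for all tuples of length at most $N$ and all $P$ as above,*
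$$\big|E_{\Pi_1}f^{\mathbf v}P_{t_1}-E_{\Pi_0}f^{\mathbf v}P_0\big|\lesssim\big(n^{-2}+t_1\,1\{\mathbf v\text{ is not regular}\}\big)|P|.$$

**Proof** Take $\Pi_0$ from Lemma 4.1. For regular $\mathbf v$, Lemma 4.2 and Gronwall's inequality give $\|P\|_t\asymp\|P\|_{t_1}$ on $[0,t_1]$. Consequently
$$\big|E_{\Pi_0}f^{\mathbf v}(P_0-P_{t_1})\big|\lesssim c_1\|P\|_{t_1}.$$
The expectation is linear in $P$. Embed $P$ as the pair $(P_{t_1},n^{-2}P)$, with the sum of the two norms. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu_{\mathbf v}$ on the range of $\zeta$, of total variation $O(c_1)$, such that for all $P$
$$E_{\Pi_0}f^{\mathbf v}(P_0-P_{t_1})=\int P_{t_1}\,d\nu_{\mathbf v}+O(n^{-2}|P|).\tag{20}$$
We choose one measure for each multiset of leaves. For irregular tuples and for the empty tuple, put $\nu_{\mathbf v}=0$. Averaging over the automorphisms of the tree makes this family equivariant and preserves (20).

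Different multisets give different monomials $f^{\mathbf v}$. We can therefore define a linear functional by
$$\Delta\big(f^{\mathbf v}R(\zeta)\big)=\int R\,d\nu_{\mathbf v}$$
for tuples of length at most $N$ and polynomials $R$ of degree at most $D$. Its domain is spanned by monomials in $(\zeta,\gamma)$, and we put $\Delta=0$ on the remaining monomials. Then $\Delta$ is invariant, vanishes at 1, and is $O(c_1)$ on each monomial. For small $c_1$, Lemma 4.1 provides $\Pi_1$.

Approximating $P_{t_1}$ by its Taylor polynomial of degree $D$ gives
$$E_{\Pi_1}f^{\mathbf v}P_{t_1}=E_{\Pi_0}f^{\mathbf v}P_{t_1}+\int P_{t_1}\,d\nu_{\mathbf v}+O(n^{-2}|P|).$$
For regular tuples, apply (20). For the others, use $|P_{t_1}-P_0|\lesssim t_1|P|$. ■

**Theorem 4.4** *Under (A1)–(A3), $\mathcal R_n\gtrsim n^{-\rho_1}$. If $Q_r\neq0$ at an interior point $r$ of $K$, then $\mathcal R_n\gtrsim n^{-\rho_2}$. If an interior point has type 3, then $\mathcal R_n\ge c_\eta n^{-\rho_3-\eta}$ for every $\eta>0$.*

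**Proof** Consider Cases II and III first. Choose the values $t\in\{0,t_1\}$ of the blocks by independent fair coins. Given these, draw the parameters of the trees independently, from $\Pi_0$ if $t=0$ and from $\Pi_1$ if $t=t_1$.

Suppose that we observe a Poisson process of pairs $(x,o)$ with intensity $2nf(x)\pi_o(p(x))\mu_0(dx)$, where $f=f_v$ on the leaf $v$. With probability $1-O(e^{-cn})$ it has at least $n$ points. Given their number, the points are i.i.d. from (12). Since $\mu_0\le3\mu$, the Bayes risk of this experiment for the loss $\int|\hat\theta-\theta|\,d\mu_0$ is at most $3\mathcal R_n+O(e^{-cn})$.

On one tree, take as reference the Poisson process with intensity $\nu=2n\pi_*\,\mu_0\otimes(\text{counting measure})$. Its total mass is $O(\lambda)$. The relative intensity $\varphi=f\pi_o(p)/\pi_*$ is bounded and at least one. The likelihood ratio
$$L_\varphi=\exp\Big(-\int(\varphi-1)\,d\nu\Big)\prod_{\text{points}}\varphi$$
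is therefore at least $1/2$. Under the reference process,
$$EL_\varphi L_{\varphi'}=\exp\int(\varphi-1)(\varphi'-1)\,d\nu.$$
Put $\bar L_i=E_{\Pi_i}L_\varphi$. The squared Hellinger distance between the two mixtures is at most
$$E(\bar L_1-\bar L_0)^2=\sum_{k\ge1}\frac1{k!}\int\Big(E_{\Pi_1}(\varphi-1)^{\otimes k}-E_{\Pi_0}(\varphi-1)^{\otimes k}\Big)^2d\nu^{\otimes k}.\tag{21}$$

The terms with $k>N$ contribute $O(n^{-4})$. For $k\le N$, expand the product and apply Lemma 4.3 to each subtuple, with $P$ a product of functions $\pi_o$. Let $\varpi$ be the largest probability, over $k\le N$, that $k$ independent uniform leaves of a tree form an irregular tuple. Irregular tuples have $k\ge2$, so (21) is $O(t_1^2\lambda^2\varpi+n^{-4})$.

A block contains $\asymp\varepsilon^{d/\beta}n/\lambda\lesssim n^2$ independent trees. The squared Hellinger distance between the two distributions of its data is thus at most a constant times
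$$c_1^2\,n\lambda\varpi\,\varepsilon^A+n^{-2}.\tag{22}$$

In Case II, $\varpi\le1$ and $n\lambda\varepsilon^A\asymp n^2\varepsilon^{A+B}=1$.

In Case III, two uniform leaves coincide with probability $\asymp n^{1+\eta}\varepsilon^B$. Tuples with at most $k-2$ distinct leaves therefore have probability $O(n^{2+2\eta}\varepsilon^{2B})$.

Now fix a double leaf and levels $j_1,j_2,j_3$ violating (13). If $j_i\ge1$, the cube of level $j_i-1$ around the double leaf contains at least $i$ simple leaves. We can thus choose distinct simple leaves, one in each of these cubes. The probability of this event is at most a constant times
$$\prod_{i=1}^3(bh_{j_i}/h_0)^d\lesssim n^{3+6\eta}\varepsilon^{2B}.$$
There are boundedly many choices of levels and indices. Since $n^2\varepsilon^B\ge1$, we obtain
$$\varpi\lesssim n^{4+7\eta}\varepsilon^{3B},\qquad n\lambda\varpi\varepsilon^A\lesssim n^{5+6\eta}\varepsilon^{A+3B}=1.$$

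In both cases (22) is $O(c_1^2+n^{-2})$. For small $c_1$, the two distributions of a block have total variation distance at most $1/2$. The blocks are independent, so the two-point bound in each block shows that the Bayes risk is at least $t_1/4$. Hence $\mathcal R_n\gtrsim\varepsilon$.

For the first assertion, use only the blocks, with $z=0$, $f=1$ and $\varepsilon=n^{-1/A}$. The squared Hellinger distance in a block is $O(n\varepsilon^{d/\beta}t_1^2)=O(c_1^2)$, and the same argument applies. The remaining parameter ranges are covered because $\rho_2=\rho_1$ for $B\le A$, and $\rho_3=\rho_2$ for $B\le3A$. ■

## 5 Rate of Convergence under Censoring

Let $Y\in[0,1]$ be a lifetime and $W=\psi(Y)$, where $\psi$ is known, measurable and bounded. Take $\mathcal W=\psi([0,1])$. We now observe only copies of $(X,T,\delta)$, with $T=\min\{Y,C\}$ and $\delta=1\{Y\le C\}$.

**(A4)** $C$ is independent of $(X,Y)$. Its survival function $G(t)=P\{C>t\}$ is continuous, and $G(1)\ge g_0$ for a given $g_0>0$.

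**Theorem 5.1** *Under (A1)–(A4), all statements of Theorem 2.2 hold for the minimax risk based on censored data. This is true both for a known $G$ and for an unknown $G$ ranging over (A4).*

**Proof** For the lower bounds, choose one value of $Y$ for each $w_o$ in Section 4. For fixed $G$, censored data can be simulated from uncensored data, so the bounds persist.

For known $G$, use the synthetic responses $\tilde W=\delta\psi(T)/G(T)$, as in [5, 11]. They are bounded and have conditional mean $p(X)$. Section 3 uses no other property of $W$.

For unknown $G$, split the sample in two. Compute the Kaplan–Meier estimate $G_n$ of $G$ from the second half, and truncate it below at $g_0$. On the first half use $\hat W=\delta\psi(T)/G_n(T)$.

Before truncation, $G_n/G-1$, stopped at the largest observation, is a martingale [7]. Its predictable variation is
$$\int\frac{G_n(s-)^2}{G(s)^2}\,\frac{-dG(s)}{G(s)N(s)},$$
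where $N(s)$ is the number at risk. Since $N(t)$ is binomial, for $t\le1$ we get
$$E(G_n(t)-G(t))^2\lesssim e(t)^2,\qquad e(t)=\min\big\{1,(nP\{T\ge t\})^{-1/2}\big\}.$$

Let $\bar e_k$ be the average of the $k$ largest values $e(T_i)$ in the first half. Then
$$\bar e_k\le k^{-1/2}+\frac1k\sum_ie(T_i)1\{e(T_i)>k^{-1/2}\}.$$
Because $P\{e(T_i)>u\}\le1/(nu^2)$, the sum has mean at most $2\sqrt k$ and variance at most $1+\log k$. Hence $E\bar e_k^2\lesssim1/k$. Given the first half, the average of $|\hat W_i-\tilde W_i|$ over any set of at least $k$ indices has conditional $L_2$ norm $O(\bar e_k)$.

First replace $\tilde W$ by $\hat W$ in the pilots only. Given the separators, the pilots remain independent of the other observations. The proof of Theorem 3.2 applies, and the contribution of (10) to the risk grows by $O(E\bar e_{k_n}^2)=O(\varepsilon)$.

Then replace the remaining responses. The selection depends only on the covariates, and $V_I,V_I^*$ are Lipschitz functions of the responses. By (9), the additional risk is $O(\varepsilon^2+E\bar e_k)$ with $k\asymp\varepsilon^{-2}$, which is $O(\varepsilon)$. The estimate for type 1 averages $\gtrsim\varepsilon^{-2}$ responses in every cell, so the same bound applies to it. ■

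Finally, take $\psi(y)=(y,y^2)$, let $K$ be the convex hull of $\mathcal W$, and let $\phi$ be the variance. All points have type 2, and we obtain the optimal replacement for (1).

**Corollary 5.2** *Let $X$ have an arbitrary distribution on $[0,1]^d$, let $Y\in[0,1]$, and assume (A4). Let $m$ and $\sigma^2$ be Hölder continuous of orders $0<\alpha\le\beta\le1$, with given positive constants. For known or unknown $G$, the minimax $L_1(\mu)$ risk for the local variance is of exact order*
$$\max\Big\{n^{-\frac{\beta}{2\beta+d}},\ n^{-\frac{4\alpha\beta}{4\alpha\beta+2\alpha d+\beta d}}\Big\}.$$
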